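# Fixing the Seed of an Asynchronous Linear Solver: A Delay Threshold for All Schedules at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Avron, Druinsky and Gupta showed that asynchronous randomized Gauss-Seidel converges on sparse symmetric positive definite systems of order $n$, even with delays proportional to $n$. Their theorem fixes the schedule of stale reads and averages over the random directions. Their experiments do the opposite: they fix the directions and let the schedule vary. We ask whether one random sequence of directions is good for all schedules at once.

The answer changes at delay $n\exp(-\Theta(\sqrt{\log n}))$. For matrices with bounded absolute row sums and polynomially bounded condition number, we prove that below this threshold most sequences give linear convergence simultaneously for every schedule, right-hand side and starting vector. Above it, we exhibit a matrix with at most five non-zeros per row on which most sequences admit a schedule of consistent reads that makes the error grow exponentially. The same matrix tolerates delays proportional to $n$ under every schedule that does not anticipate the directions. We also treat general positive definite matrices, and bound the distance between all asynchronous runs and the synchronous run with the same seed.

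## 1. Introduction

The theory of chaotic relaxation, begun by Chazan and Miranker [5], guarantees convergence for every schedule, but only for a restricted class of matrices. Avron, Druinsky and Gupta [1] removed the restriction by choosing the updated coordinates at random. For their method, AsyRGS, they prove that *for each schedule, most direction sequences are good*.

In an implementation the directions come from a seed. The experiments in [1, Section 9] fix this sequence and repeat the computation, so that only the schedule changes. A user who does this would like to know that *most direction sequences are good for every schedule*. This does not follow from the first statement. There are exponentially many schedules, and the worst one may be tailored to the whole sequence, including directions that have not yet been used.

This paper determines how much delay the stronger statement allows. Consider unit step-size, a matrix with bounded absolute row sums and polynomially bounded condition number, and delays of at most $\tau$ steps.

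- If $\tau\le n e^{-C\sqrt{\log n}}$ for a suitable constant $C$, then with high probability the method converges linearly for all schedules at once (Theorem 2). For $\tau\le n^{1-\alpha}$ with fixed $\alpha>0$, the rate is within a constant factor of the synchronous bound.
- If $\tau\ge ne^{-\sqrt{\ln n}/10}$, this fails for an explicit sparse matrix of condition number $O(\log^2 n)$, even with consistent reads (Theorem 5).

So the weak-scaling regime $\tau=cn$ of [1] depends on the schedule not anticipating the directions, whereas delays of $n^{1-o(1)}$ need no such assumption.

Divergence comes from rare bursts, in which one coordinate is drawn many times within $\tau$ steps. Stale reads can amplify an error at that coordinate exponentially in the length of the burst. Normally there is little error there to amplify. A schedule that knows where the next burst will be can, however, focus the error on it. The convergence proof shows that no schedule does essentially better.

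Our results have limitations. They are asymptotic, the constants are large, and we report no experiments. At the threshold, our rate is slower than the synchronous bound by a factor $O(\sqrt{\log n})$. Like [1], we number the updates in the order of their writes and give the $j$th write the $j$th direction. A schedule thus controls what each update reads, but does not permute the directions.

Section 2 reviews related work and Section 3 describes the model. Section 4 proves the convergence bound. Section 5 extends it to general matrices and compares asynchronous and synchronous runs. Section 6 constructs the divergent example, and Section 7 concludes.

### Setup and Notation

We solve $Ax=b$, where $A\in\mathbb R^{n\times n}$ is symmetric positive definite with unit diagonal, and write $x^\star=A^{-1}b$. The smallest eigenvalue is $\lambda_{\min}\le1$ and the condition number is $\kappa$. We put $(x,y)_A=y^TAx$ and $\|x\|_A^2=(x,x)_A$. Unmarked norms are Euclidean or spectral. The identity vectors are $e^{(1)},\dots,e^{(n)}$.

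As in [1], $\rho=\|A\|_\infty/n$ and $E_m=\mathbb E\|x_m-x^\star\|_A^2$. The *reference scenario* of [1] has few non-zeros per row, so that $\|A\|_\infty=O(1)$ and $\rho\tau=\Theta(\tau/n)$.

We use three standard facts.

- For positive semidefinite $C,N$ and an integer $q\ge1$, the Lieb-Thirring inequality [12] states that $\operatorname{tr}(C^{1/2}NC^{1/2})^q\le\operatorname{tr}(C^qN^q)$. Also, $C\mapsto\operatorname{tr}C^q$ is convex and monotone on positive semidefinite matrices.
- A non-negative supermartingale satisfies $\Pr(\sup_jZ_j\ge t)\le\mathbb EZ_0/t$ (Ville's inequality).
- If $Z$ is a function of $J$ independent variables, and changing one of them changes $Z$ by at most $c$, then $\Pr(Z\le\mathbb EZ-t)\le\exp(-2t^2/(Jc^2))$ (McDiarmid's inequality [14]).

## 2. Related Work

Leventhal and Lewis [11] proved $E_m\le(1-\lambda_{\min}/n)^mE_0$ for synchronous randomized Gauss-Seidel. The analysis of AsyRGS with consistent reads and unit step-size [1, Theorem 2] requires $2\rho\tau<1$. Carson and Ma [4] recently covered inconsistent reads, and at unit step-size their condition is $\sqrt{\rho\tau}+\rho\tau<1/2$. Both shared-memory results take the schedule to be independent of the directions. The conclusions of [1] ask about schedules that depend on past and current directions, but not on future ones.

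Mania et al. [13] drew attention to such independence assumptions. Sun, Hannah and Yin [15] allow dependent delays, at the price of a step-size that shrinks with the delay. The closest result known to us is that of Cheung, Cole and Tao [6]. They prove linear speedup for asynchronous coordinate descent with $O(\sqrt n)$ overlapping updates, for bounded normalized Lipschitz parameters, and show in [7] that this is tight for their class of functions. Their setting is broader than ours in allowing composite convex objectives and reordered writes. Their analysis averages over each direction as it is drawn, whereas ours takes the maximum over schedules before any averaging.

Schedulers that know all future random choices appear in the "clairvoyant demon" problem for random walks [9]. We have not found the question studied for iterative solvers.

Our proof borrows several ideas. Enclosing reachable states in recursively defined ellipsoids is classical in control [3]. Scaling rank-one terms by their leverage is familiar from spectral sparsification [2, 8]. Traces of high powers are a standard tool for products of random matrices [10]. Paying for stale reads with the progress of recent updates goes back to [1].

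## 3. AsyRGS with a Fixed Seed

The directions are $d_j=e^{(i_j)}$, where $i_0,i_1,\dots$ are independent and uniform on $\{1,\dots,n\}$. We call this sequence the *seed*. For an integer $\tau\ge1$, let
$$\mathcal T_j=\{t:\max(0,j-\tau)\le t<j\},\qquad \mathcal A_j=\{i_t:t\in\mathcal T_j\}$$
be the recent updates and the recently updated coordinates.

A *schedule* is any sequence of sets $K(j)\subseteq\{0,\dots,j-1\}$ such that $K(j)$ contains every $t<j$ outside $\mathcal T_j$. It is *consistent* if each $K(j)$ is an initial segment. The iteration is
$$x_{K(j)}=x_0+\sum_{t\in K(j)}\gamma_td_t,\qquad \gamma_j=(x^\star-x_{K(j)},d_j)_A,\qquad x_{j+1}=x_j+\gamma_jd_j. \tag{1}$$
This is the model of [1] with unit step-size, atomic writes (their Assumption A-1) and bounded asynchronism (A-3), but without independent delays (A-4). We study
$$W_m=\max_{\text{schedules}}\ \max_{x_0\ne x^\star}\frac{\|x_m-x^\star\|_A^2}{\|x_0-x^\star\|_A^2}.$$
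This quantity depends on the seed and does not depend on $b$.

It is convenient to analyze a slightly larger class of sequences. A *run with input* $g_0,g_1,\dots$ is a sequence $y_{j+1}=y_j+\gamma_jd_j$ such that
$$|\gamma_j+(Ay_j)_{i_j}|\le h_j+|g_j|,\qquad h_j=\sum_{t\in\mathcal T_j}|A_{i_ji_t}|\,|\gamma_t|. \tag{2}$$
For every schedule, the errors $y_j=x_j-x^\star$ form a run with zero input, because
$$\gamma_j+(Ay_j)_{i_j}=\sum_{t\in\mathcal T_j\setminus K(j)}A_{i_ji_t}\gamma_t. \tag{3}$$

The first lemma stores the recent updates in two auxiliary vectors. Put $a_i=A^{1/2}e^{(i)}$. These are unit vectors, and $\sum_ia_ia_i^T=A$.

**Lemma 1.** *Every run determines vectors $\xi_j=(z_j,u_j,v_j)\in\mathbb R^{3n}$ with $z_j=A^{1/2}y_j$ and $u_0=v_0=0$, such that*
$$\xi_{j+1}=M_i\xi_j+\zeta_j,\qquad i=i_j.$$
*The matrix $M_i$ depends only on $A$, $\tau$ and $i$, and the following hold.*

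*(a) $M_i^TM_i\preceq I-\operatorname{diag}\big(\tfrac34a_ia_i^T,\ \tfrac1{2\tau}I,\ \tfrac1{2\tau}I\big)$.*

*(b) The orthogonal complement of the range of $M_i$ is a plane that contains $\zeta_j$.*

*(c) Let $\mathcal S_j$ be the set of at most $2\tau$ positions in the $u$ and $v$ blocks that belong to coordinates in $\mathcal A_j$. For a position $s$ that belongs to coordinate $l$, put $p_s=|A_{il}|$. Then*
$$\|\zeta_j\|^2\le64\Big(\sum_{s\in\mathcal S_j}p_s|(\xi_j)_s|\Big)^2+4g_j^2.$$

*Proof.* Put $\eta_j=\gamma_j+a_i^Tz_j$. Then $z_{j+1}=(I-a_ia_i^T)z_j+\eta_ja_i$, and $|\eta_j|\le h_j+|g_j|$ by (2). Define
$$(u_{j+1})_i=\tfrac12a_i^Tz_j,\qquad (v_{j+1})_i=\tfrac12\Big(|\eta_j|+\sum_{t\in\mathcal T_j,\ i_t=i}|\gamma_t|\Big),$$
and multiply all other entries of $u_j$ and $v_j$ by $\chi=1-1/(2\tau)$.

Let $\zeta_j=(\eta_ja_i,\,0,\,(v_{j+1})_i\,e^{(i)})$. The rest of the update is a linear map $M_i$ applied to $\xi_j$, and
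$$\|M_i(z,u,v)\|^2=\|z\|^2-\tfrac34(a_i^Tz)^2+\chi^2\sum_{l\ne i}(u_l^2+v_l^2).$$
This gives (a). The range of $M_i$ is the orthogonal complement of $(a_i,0,0)$ and $(0,0,e^{(i)})$, which gives (b).

For (c), take $l\in\mathcal A_j$ and let $t$ be its last update before step $j$. By construction,
$$2\big(|(u_{t+1})_l|+|(v_{t+1})_l|\big)\ge|\gamma_t|+\sum_{t'\in\mathcal T_t,\ i_{t'}=l}|\gamma_{t'}|\ge\sum_{t'\in\mathcal T_j,\ i_{t'}=l}|\gamma_{t'}|.$$
Between times $t+1$ and $j$ these two entries are multiplied by at least $\chi^\tau\ge1/2$. Hence $h_j\le4\sum_{s\in\mathcal S_j}p_s|(\xi_j)_s|$.

Since $A_{ii}=1$, we also have $(v_{j+1})_i\le h_j+|g_j|$. Therefore $\|\zeta_j\|^2\le2(h_j+|g_j|)^2\le4h_j^2+4g_j^2$. ∎

The lemma provides a baseline for comparison. Suppose that each $K(j)$ depends only on $d_0,\dots,d_j$. Then $\xi_j$ is independent of $i_j$. We have $\sum_sp_s\le2\|A\|_\infty$, and each $p_s$ has conditional mean at most $\rho$. Lemma 1 and the Cauchy-Schwarz inequality give
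$$\mathbb E\big[\|\xi_{j+1}\|^2\mid d_0,\dots,d_{j-1}\big]\le\|\xi_j\|^2-\frac{3\lambda_{\min}}{4n}\|z_j\|^2-\Big(\frac1{2\tau}-128\|A\|_\infty\rho\Big)\big(\|u_j\|^2+\|v_j\|^2\big).$$
Consequently, for such non-anticipating schedules,
$$512\|A\|_\infty\rho\tau\le1\quad\Longrightarrow\quad E_m\le\Big(1-\frac{3\lambda_{\min}}{4n}\Big)^mE_0. \tag{4}$$
The argument does not apply to $W_m$, since the maximizing schedule makes $\xi_j$ depend on $i_j$.

## 4. Convergence Bound for All Schedules

**Theorem 2.** *Let $R=\|A\|_\infty$ and let $q\ge2$ be an integer. Provided that*
$$\rho\tau\le\Big(\frac{\lambda_{\min}}n\Big)^{1/q}(128R)^{-2q}, \tag{5}$$
*the following hold.*

*(a) For every $m$,*
$$\mathbb E\,W_m^q\le3n\Big(1-\frac{\lambda_{\min}}{4n}\Big)^m.$$

*(b) For $0<\delta<1$, with probability at least $1-\delta$ over the seed,*
$$W_m\le\Big(\frac{3n}\delta\Big)^{1/q}\exp\Big(-\frac{\lambda_{\min}m}{4qn}\Big)\qquad\text{for all } m.$$

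The proof encloses the states of all runs in one ellipsoid. Unlike an individual state, the ellipsoid depends only on past directions, so we can average over the next direction. We allow a general $R$ and a non-zero input, for use in Section 5. Call step $j$ *regular* if $\sum_{l\in\mathcal A_j}|A_{il}|\le R$ for every $i$.

**Lemma 3.** *Let $R\ge1$ and $q\ge2$ satisfy (5), and put $\varepsilon=\frac12(\lambda_{\min}/(16n))^{1/q}$. There are positive random variables $\Phi_j$, determined by $d_0,\dots,d_{j-1}$, with $\Phi_0^q=3n$ and the following properties.*

*(a) If steps $0,\dots,m-1$ are regular, every run satisfies*
$$\|y_m\|_A^2\le\Phi_m\Big(\|y_0\|_A^2+\sum_{j<m}\frac{4g_j^2}{\varepsilon\Phi_j}\Big).$$

*(b) $\mathbb E[\Phi_{j+1}^q\mid d_0,\dots,d_{j-1}]\le(1-\lambda_{\min}/(4n))\,\Phi_j^q$.*

*(c) $\Phi_{j+1}\le1100R^2\Phi_j$.*

*Proof.* We construct positive definite $3n\times3n$ matrices $C_j$, starting from $C_0=I$, and set $\Phi_j=(\operatorname{tr}C_j^q)^{1/q}$. Note that $\|C_j\|\le\Phi_j$.

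Fix $j$ and abbreviate $C=C_j$, $\Phi=\Phi_j$ and $M=M_{i_j}$. Let $P$ be the orthogonal projector onto the plane of Lemma 1(b), and let $f_s$ be the identity vectors of $\mathbb R^{3n}$. All sums over $s$ range over $\mathcal S_j$. If step $j$ is not regular, replace every $p_s$ by zero. In either case $\sum_sp_s\le2R$, and each $p_s$ has conditional mean at most $\rho$. Define
$$\sigma=\varepsilon\Phi,\qquad c_s=\sigma+C_{ss},\qquad X=\frac1{4R}\sum_s\frac{p_s}{c_s}\,C^{1/2}f_sf_s^TC^{1/2},\qquad w=\sigma+256R\sum_sp_sc_s,$$
and
$$B=C^{1/2}(I+2X)C^{1/2},\qquad C_{j+1}=MBM^T+wP. \tag{6}$$
We have $X\succeq0$ and $\operatorname{tr}X\le1/2$, so $X\preceq I/2$. The matrix $C_{j+1}$ is positive definite by Lemma 1(b).

**Proof of (a).** Suppose that step $j$ is regular, and put $\omega=C^{-1/2}\xi_j$. By the Cauchy-Schwarz inequality,
$$\Big(\sum_sp_s|(\xi_j)_s|\Big)^2\le\Big(\sum_sp_sc_s\Big)\sum_s\frac{p_s(\xi_j)_s^2}{c_s}=4R\Big(\sum_sp_sc_s\Big)\,\omega^TX\omega.$$
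Lemma 1(c) therefore gives
$$\|\zeta_j\|^2/w\le\omega^TX\omega+4g_j^2/\sigma.$$

Let $N=[\,MB^{1/2},\ \sqrt w\,P\,]$. Then $C_{j+1}=NN^T$, and $\xi_{j+1}$ is the image under $N$ of the vector $(B^{-1/2}\xi_j,\ \zeta_j/\sqrt w)$. Since $N^T(NN^T)^{-1}N$ is an orthogonal projector,
$$\xi_{j+1}^TC_{j+1}^{-1}\xi_{j+1}\le\omega^T(I+2X)^{-1}\omega+\|\zeta_j\|^2/w.$$
For $0\preceq X\preceq I/2$ we have $(I+2X)^{-1}\preceq I-X$. Thus
$$\xi_{j+1}^TC_{j+1}^{-1}\xi_{j+1}\le\xi_j^TC_j^{-1}\xi_j+\frac{4g_j^2}{\varepsilon\Phi_j}.$$
Summing over $j$ and using $\|y_m\|_A^2\le\|\xi_m\|^2\le\Phi_m\,\xi_m^TC_m^{-1}\xi_m$ proves (a).

**Proof of (b).** Put $\Lambda=(2048R^2)^q$. Since $\varepsilon\ge\frac18(\lambda_{\min}/n)^{1/q}$ and $32\le8^q$, condition (5) implies
$$\rho\tau\le\varepsilon/(4\Lambda). \tag{7}$$
In particular $\tau\le n/3$, because $\rho\ge1/n$.

The two terms of $C_{j+1}$ in (6) have orthogonal ranges, so
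$$\Phi_{j+1}^q=\operatorname{tr}(MBM^T)^q+2w^q.$$
Write $B=\frac12(C+B')$ with $B'=C^{1/2}(I+4X)C^{1/2}$. Convexity and $\|M\|\le1$ give
$$\operatorname{tr}(MBM^T)^q\le\tfrac12\operatorname{tr}(MCM^T)^q+\tfrac12\operatorname{tr}(B')^q.$$

We apply the Lieb-Thirring inequality to both terms. For the first,
$$\operatorname{tr}(MCM^T)^q\le\operatorname{tr}\big(C^q(M^TM)^q\big)\le\operatorname{tr}(C^qM^TM).$$
For the second, convexity on $[0,1/2]$ gives $(1+4x)^q\le1+2\cdot3^qx$. Hence
$$\operatorname{tr}(B')^q\le\Phi^q+2\cdot3^q\operatorname{tr}(C^qX).$$
Since $\|C\|\le\Phi$ and $c_s\ge\varepsilon\Phi$,
$$\operatorname{tr}(C^qX)=\frac1{4R}\sum_s\frac{p_s(C^{q+1})_{ss}}{c_s}\le\frac1{4\varepsilon}\sum_sp_s(C^q)_{ss}.$$

To bound $w$, we use two consequences of Jensen's inequality:
$$\Big(\sum_sp_sc_s\Big)^q\le(2R)^{q-1}\sum_sp_sc_s^q,\qquad c_s^q\le2^{q-1}\big(\sigma^q+(C^q)_{ss}\big).$$
They give
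$$2w^q\le(2\sigma)^q+\frac\Lambda4\sum_sp_s\big(\sigma^q+(C^q)_{ss}\big).$$
Collecting the estimates, and using $3^q\le\Lambda$ and $\varepsilon\le1$, we obtain
$$\Phi_{j+1}^q\le\Phi^q-\tfrac12\operatorname{tr}\big(C^q(I-M^TM)\big)+\frac\Lambda{2\varepsilon}\sum_sp_s(C^q)_{ss}+(2\sigma)^q+\frac\Lambda4\sigma^q\sum_sp_s. \tag{8}$$

We now average over $i_j$. Write $\Phi^q=T_1+T_2$, where $T_1$ is the trace of the $z$ block of $C^q$ and $T_2$ is the trace of the other two diagonal blocks.

- By Lemma 1(a), the subtracted term in (8) has mean at least $\frac{3\lambda_{\min}}{8n}T_1+\frac1{4\tau}T_2$.
- By (7), the next term has mean at most $\frac{\Lambda\rho}{2\varepsilon}T_2\le\frac1{8\tau}T_2$.
- Since $|\mathcal S_j|\le2\tau$, the last two terms have mean at most $(2\sigma)^q+\frac12\Lambda\rho\tau\sigma^q\le2(2\sigma)^q=\frac{\lambda_{\min}}{8n}\Phi^q$.

Finally, $\frac1{8\tau}\ge\frac{3\lambda_{\min}}{8n}$. The conditional mean of $\Phi_{j+1}^q$ is therefore at most $\big(1-\frac{3\lambda_{\min}}{8n}+\frac{\lambda_{\min}}{8n}\big)\Phi^q$, as claimed.

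**Proof of (c).** We have $B\preceq2C$ and $w\le(\frac12+768R^2)\Phi$. Thus $\Phi_{j+1}\le2\Phi+\sqrt2\,w\le1100R^2\Phi$. ∎

*Proof of Theorem 2.* With $R=\|A\|_\infty$ every step is regular, so Lemma 3(a) gives $W_m\le\Phi_m$. By Lemma 3(b), the sequence $(1-\lambda_{\min}/(4n))^{-m}\Phi_m^q$ is a non-negative supermartingale that starts at $3n$. Its expectation gives (a), and Ville's inequality gives (b). ∎

**Discussion:**

- Let $\ell=\ln(n/\lambda_{\min})$ and suppose that $\|A\|_\infty=O(1)$. Condition (5) reads $\tau/n\le\exp(-\ell/q-O(q))$. Taking $q$ near $\sqrt\ell$ allows $\tau=n\exp(-O(\sqrt\ell))$. For polynomially bounded $\kappa$, this is the threshold stated in the introduction.
- If $\kappa\le n^{O(1)}$ and $\tau\le n^{1-\alpha}$, a constant $q$ suffices for large $n$. Every schedule then reduces the error by a factor $\epsilon$ within $O\big(\frac n{\lambda_{\min}}\log\frac n{\delta\epsilon}\big)$ steps.
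- The two factors in (5) have different sources. The factor $(\lambda_{\min}/n)^{1/q}$ is the price of controlling the longest axis of the ellipsoid through a trace. The factor $(128R)^{-2q}$ accounts for amplification by colliding updates. Section 6 shows that a loss of their combined order is unavoidable.

## 5. General Matrices and Distance from the Synchronous Run

For a matrix with large row sums, a window of $\tau$ steps usually contains only a small part of any row. We can then take $R$ to be logarithmic. Let $\tilde x_j$ denote the synchronous iterates with the same seed and starting vector.

**Theorem 4.** *Fix $b$, $x_0$, $m\ge1$ and $0<\delta<1$. Let $R=2+\ln(mn/\delta)$ and let $q\ge2$ be an integer. Provided that (5) holds, with probability at least $1-3\delta$ the following hold for all $j\le m$.*

*(a) $W_j\le(3n/\delta)^{1/q}\exp\big(-\lambda_{\min}j/(4qn)\big)$.*

*(b) For every schedule,*
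$$\|x_j-\tilde x_j\|_A^2\le\frac{2^{17}R^3}\delta\Big(\frac n{\lambda_{\min}}\Big)^{1/q}\rho\tau\,E_0.$$

*Proof.* For fixed $i$ and $j$, the sum $Y=\sum_{t\in\mathcal T_j}|A_{ii_t}|$ has independent terms in $[0,1]$ and mean at most $\rho\tau\le1$. Thus $\mathbb Ee^Y\le e^{e-1}$ and $\Pr(Y>R)\le\delta/(mn)$. With probability at least $1-\delta$, all these sums with $j<m$ are at most $R$. Call this event $\mathcal G$. On $\mathcal G$ the first $m$ steps are regular, so (a) follows as in Theorem 2, with a further failure probability $\delta$.

For (b), let $\tilde\gamma_t$ be the synchronous steps. Each lowers the squared $A$-norm of the error by $\tilde\gamma_t^2$, so $\sum_t\tilde\gamma_t^2\le E_0$. By (3), the differences $y_j=x_j-\tilde x_j$ form a run with steps $\gamma_j-\tilde\gamma_j$, starting point $y_0=0$, and input
$$g_j=\sum_{t\in\mathcal T_j}|A_{i_ji_t}|\,|\tilde\gamma_t|.$$
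On $\mathcal G$ we have $g_j^2\le R\,\Gamma_j$ for $j<m$, where $\Gamma_j=\sum_{t\in\mathcal T_j}|A_{i_ji_t}|\tilde\gamma_t^2$. Since $\tilde\gamma_t$ is independent of $i_j$ for $t<j$,
$$\sum_j\mathbb E\,\Gamma_j\le\rho\tau E_0.$$

Lemma 3(a) shows that on $\mathcal G$, for all schedules and all $j\le m$,
$$\|y_j\|_A^2\le\frac{4R}\varepsilon\sum_{t<m}\Gamma_t\,\frac{\sup_{t'>t}\Phi_{t'}}{\Phi_t}. \tag{9}$$
Conditionally on $d_0,\dots,d_t$, Ville's inequality bounds the probability that $\sup_{t'>t}\Phi_{t'}\ge c\,\Phi_{t+1}$ by $c^{-q}$. The conditional mean of this supremum is therefore at most $2\Phi_{t+1}\le2200R^2\Phi_t$.

Since $\Gamma_t$ is determined by $d_0,\dots,d_t$, the right side of (9) has mean at most $8800R^3\rho\tau E_0/\varepsilon$. Now use $1/\varepsilon\le8(n/\lambda_{\min})^{1/q}$ and Markov's inequality. ∎

**Discussion:**

- If $m$, $1/\lambda_{\min}$ and $1/\delta$ are polynomial in $n$, the theorem applies whenever $\rho\tau\le\exp(-C\sqrt{\log n\log\log n})$ for a suitable $C$. For an arbitrary positive definite matrix, covering all schedules thus costs a factor $n^{o(1)}$ relative to the condition $2\rho\tau<1$ of [1].
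- In that range, and for fixed $\delta$, assertion (b) places all runs within $n^{o(1)}\sqrt{\rho\tau}\,\|x_0-x^\star\|_A$ of one synchronous trajectory. Down to this accuracy, the seed determines the answer and no schedule slows convergence. This lends support to the suggestion in [1, Section 9] that the random choices matter more than the asynchronism.

## 6. Divergence with Consistent Reads

Our example is a butterfly network. Let $N=2^L$ and $n=(L+1)N$, and divide the coordinates into layers $0,\dots,L$ of size $N$. For $1\le p\le L$, put
$$H_p=I_{2^{p-1}}\otimes\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}\otimes I_{2^{L-p}}.$$
Let $A$ be block tridiagonal, with identity diagonal blocks and with $-H_p/2$ in blocks $(p,p-1)$ and $(p-1,p)$. Each row has three or five non-zeros, and $\|A\|_\infty=1+\sqrt2$.

Let $U=\operatorname{diag}(I,\ H_1,\ H_2H_1,\ \dots,\ H)$, where $H=H_L\cdots H_1$ is an orthogonal matrix with entries $\pm N^{-1/2}$. Then
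$$A=U(T\otimes I_N)U^T,\qquad T=\operatorname{tridiag}(-\tfrac12,1,-\tfrac12)\in\mathbb R^{(L+1)\times(L+1)}. \tag{10}$$
So $A$ is positive definite, $\|A\|<2$ and $\kappa\le(L+2)^2$.

**Theorem 5.** *Let $L$ be sufficiently large, and let $\tau=\lfloor ne^{-\sqrt{\ln n}/10}\rfloor$. Take $b=(1,\dots,1)^T$ and $x_0=0$, and put*
$$J=n(L+2)^2,\qquad m_r=\tau+2r(J+\tau).$$
*For every $r\ge0$, with probability at least $(1-e^{-n^{1/3}})^{r+1}$ over the seed, there is a consistent schedule for which*
$$\|x_{m_r}-x^\star\|_A\ge2^r.$$
*In particular, $\mathbb E\,W_{m_r}$ grows exponentially in $r$.*

*Proof.* We first describe what a schedule can do in $\tau$ steps. We then show that error can be moved from one burst to another, and finally combine the moves.

**Bursts.** Consider a segment of $\tau$ consecutive steps. Call coordinate $i$ *$s$-isolated* if it is drawn exactly $3s$ times in the segment and no $l\ne i$ with $A_{il}\neq0$ is drawn. Put $\alpha=\ln(n/\tau)$. For $3s\le\tau$, this event has probability at least
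$$\binom\tau{3s}n^{-3s}(1-5/n)^\tau\ge\pi_s,\qquad \pi_s=\frac12\Big(\frac{e^{-\alpha}}{3s}\Big)^{3s}.$$
Changing one direction changes the isolation status of at most ten coordinates.

Let $\mathcal I$ be any set of $s$-isolated coordinates. Group the updates of each $i\in\mathcal I$ into consecutive triples, and let all three updates of a triple read the iterate that precedes the first of them. Let all other updates read the current iterate. These reads are consistent and have delay less than $\tau$.

Write $y$ for the error. Each triple multiplies $(Ay)_i$ by $-2$, whereas the synchronous schedule sets it to zero. No update of another coordinate in the segment depends on coordinate $i$. The segment therefore acts on the error as
$$\Pi+(-2)^sP_{\mathcal I}A, \tag{11}$$
where $\Pi$ is its synchronous error map and $P_{\mathcal I}$ is the coordinate projector onto $\mathcal I$.

**Synchronous transport.** Let $\Pi$ now be the error map of $J$ synchronous steps, and put $F=A\Pi$. We can write $F=A^{1/2}QA^{1/2}$, where $Q$ is a product of the orthogonal projectors $I-a_ia_i^T$. Hence $\|F\|\le2$, and changing one direction changes $F$ by at most $4$ in the nuclear norm.

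We have $\mathbb EF=A(I-A/n)^J$. By (10), its blocks $(L,0)$ and $(0,L)$ are $\varphi H$ and $\varphi H^T$, where $\varphi$ is the corner entry of $T(I-T/n)^J$. Put $\vartheta=\pi/(L+2)$. The eigenvalues of $T$ are $\lambda_p=1-\cos p\vartheta$, and its eigenvector expansion gives
$$\varphi=\frac2{L+2}\sum_{p=1}^{L+1}(-1)^{p+1}\sin^2(p\vartheta)\,\lambda_p\Big(1-\frac{\lambda_p}n\Big)^J.$$
We have $\sin^2p\vartheta\le p^2\sin^2\vartheta$ and $\lambda_p\le p^2\lambda_1$. Also,
$$\lambda_p-\lambda_1=2\sin\frac{(p+1)\vartheta}2\sin\frac{(p-1)\vartheta}2\ge\frac{2(p^2-1)}{(L+2)^2}.$$
So the $p$th term is at most $p^4e^{-2(p^2-1)}$ times the first in absolute value. These ratios sum to less than $1/2$ over $p\ge2$, and the first term is $\Theta(L^{-5})$. Thus $\varphi$ is positive and $\varphi=\Theta(L^{-5})$.

Set $k=\lceil5\alpha\rceil$ and $\nu=\pi_1\varphi^2$. Since $\alpha=\frac1{10}\sqrt{\ln n}+o(1)$ and $5\ln2>3$, for large $L$ we have
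$$\nu=N^{-o(1)},\qquad \pi_k=N^{-0.15-o(1)},\qquad 2^{k-1}\nu/4\ge2. \tag{12}$$

**One round.** The execution starts with an *amplifying* segment of $\tau$ steps. Each subsequent round has four parts:

1. $J$ synchronous steps, with error map $\Pi$;
2. a *steering* segment of $\tau$ steps;
3. $J$ synchronous steps, with error map $\Pi'$;
4. an amplifying segment of $\tau$ steps.

Put $F=A\Pi$ and $F'=A\Pi'$. Let $\mathcal P$ be the set of coordinates of layer $L$ that are 1-isolated in the steering segment. For $a,a'$ in layer 0, define
$$\psi(a,a')=\sum_{l\in\mathcal P}|F'_{a'l}|\,|F_{la}|.$$
By the Cauchy-Schwarz inequality, $\psi(a,a')\le4$.

Fix a subset $S$ of layer 0 with $|S|\ge N^{3/4}$. Let $S'$ be the set of coordinates $a'$ of layer 0 that are $k$-isolated in part 4 and satisfy $\psi(a,a')\ge\nu/4$ for some $a\in S$. We claim that
$$\Pr\big(|S'|<N^{3/4}\big)\le e^{-n^{1/3}}. \tag{13}$$

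Index the rows of $H$ by layer $L$ and its columns by layer 0, and put
$$f_l=\sum_{a\in S}H_{la}F_{la},\qquad f'_l=\sum_{a'}H_{la'}F'_{a'l},\qquad Z=\sum_{l\in\mathcal P}f_lf'_l.$$
We have $|f_l|,|f'_l|\le2$, $\mathbb Ef_l=\varphi|S|/N$ and $\mathbb Ef'_l=\varphi$. The objects $F$, $\mathcal P$ and $F'$ depend on disjoint sets of directions, so $\mathbb EZ\ge\nu|S|$.

As a function of $F$, the variable $Z$ is the trace inner product of a block of $F$ with a matrix of spectral norm at most $2$. The same holds for $F'$. Changing one direction in part 1 or part 3 therefore changes $Z$ by at most $8$. Changing one direction in part 2 changes it by at most $40$. There are $2J+\tau=N^{1+o(1)}$ such directions. By McDiarmid's inequality and (12), $Z\ge\nu|S|/2$ except with probability $\exp(-N^{1/2-o(1)})$.

Since $|H_{la}H_{la'}|=1/N$, on this event
$$\sum_{a\in S}\sum_{a'}\psi(a,a')\ge NZ\ge\nu|S|N/2.$$
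Pairs with $\psi<\nu/4$ contribute at most $\nu|S|N/4$, and each other pair contributes at most $4$. Hence at least $\nu N/16$ coordinates $a'$ have $\max_{a\in S}\psi(a,a')\ge\nu/4$.

Part 4 is independent of the first three parts. The expected number of these coordinates that are $k$-isolated in it is at least $\pi_k\nu N/16=N^{0.85-o(1)}$. By McDiarmid's inequality, the number is at least $N^{3/4}$ except with probability $\exp(-N^{1/2-o(1)})$. This proves (13).

**Combining the rounds.** Let $S_0$ be the set of coordinates of layer 0 that are $k$-isolated in the initial segment. The last argument also shows that $|S_0|\ge N^{3/4}$ with probability at least $1-e^{-n^{1/3}}$. Obtain $S_t$ from $S_{t-1}$ in round $t$ as above. Different rounds use independent directions, so by (13) all of $S_0,\dots,S_r$ are non-empty with probability at least $(1-e^{-n^{1/3}})^{r+1}$.

On this event, tracing back from $S_r$ gives coordinates $l_t\in S_t$ such that $\psi_t(l_{t-1},l_t)\ge\nu/4$ for $1\le t\le r$. Here $\psi_t$ is the function $\psi$ of round $t$. We now give each segment two options.

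In amplifying segment $t$, use (11) with $s=k$ and either $\mathcal I=\{l_t\}$ or $\mathcal I=\emptyset$. Half the difference of the two maps is
$$\pm2^{k-1}e^{(l_t)}(e^{(l_t)})^TA.$$

In the steering segment of round $t$, split $\mathcal P$ into $\mathcal I_+$ and $\mathcal I_-$ according to whether $F'_{l_tl}F_{ll_{t-1}}$ is non-negative or negative. Use (11) with $s=1$ and either of these two sets. Half the difference of the two maps is $-(P_{\mathcal I_+}-P_{\mathcal I_-})A$, and
$$(e^{(l_t)})^TA\Pi'\,(P_{\mathcal I_+}-P_{\mathcal I_-})\,A\Pi\,e^{(l_{t-1})}=\psi_t(l_{t-1},l_t).$$

These choices define $2^{2r+1}$ consistent schedules. Replace the map of every segment by its half-difference, and apply the resulting product to $x_0-x^\star$. Expanding the product shows that the result is a signed average of the final errors of these schedules. On the other hand, every entry of $A(x_0-x^\star)$ is $-1$, so the result equals
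$$\pm\,2^{(k-1)(r+1)}\prod_{t=1}^r\psi_t(l_{t-1},l_t)\ e^{(l_r)}.$$
By (12), this vector has $A$-norm at least $2^r$. At least one of the schedules has a final error that large.

Finally, $\mathbb E\,W_{m_r}\ge4^r(1-e^{-n^{1/3}})^{r+1}/E_0$, which grows exponentially in $r$. ∎

**Discussion:**

- For this matrix and delay, $\rho\tau\to0$. By (4), every non-anticipating schedule converges in expectation at nearly the synchronous rate. The divergence is therefore due to foresight alone.
- The growth is not caused by exceptional seeds. It occurs with probability tending to one for any number of rounds that is $o(e^{n^{1/3}})$. We do not claim almost sure divergence over an infinite run.
- The proof explains the threshold. Steering loses a factor $e^{-O(\alpha)}$ of the error, so recovering the loss takes a burst of length proportional to $\alpha$. Such a burst has probability $e^{-\Theta(\alpha^2)}$ at a given coordinate. Enough of them occur as long as $\alpha^2$ is at most a small multiple of $\log n$.

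## 7. Conclusions and Future Work

For sparse matrices of polynomially bounded condition number, one random seed protects AsyRGS against all schedules up to delay $n\exp(-\Theta(\sqrt{\log n}))$, and in general no further. Well below this threshold, the seed also determines the computed solution up to a small error.

Several questions remain. We do not know the constant in the exponent, or whether the factor $q$ in the convergence rate and the dependence of (5) on $\lambda_{\min}$ can be removed. For matrices with large row sums, our sufficient condition has an extra factor $\sqrt{\log\log n}$ in the exponent. It would also be useful to cover schedules that permute nearby directions, as happens when threads draw indices from a counter and finish out of order.

## References

[1] H. Avron, A. Druinsky and A. Gupta. Revisiting asynchronous linear solvers: provable convergence rate through randomization. *J. ACM* 62(6), 2015. arXiv:1304.6475.

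[2] J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.

[3] D. P. Bertsekas and I. B. Rhodes. Recursive state estimation for a set-membership description of uncertainty. *IEEE Trans. Automat. Control* 16, 1971.

[4] E. Carson and Y. Ma. Asynchronous Jacobi and randomized Gauss-Seidel methods in shared and distributed memory: a unified convergence-rate analysis. arXiv:2609.15605, 2026.

[5] D. Chazan and W. Miranker. Chaotic relaxation. *Linear Algebra Appl.* 2, 1969.

[6] Y. K. Cheung, R. Cole and Y. Tao. Fully asynchronous stochastic coordinate descent: a tight lower bound on the parallelism achieving linear speedup. arXiv:1811.03254.

[7] Y. K. Cheung, R. Cole and Y. Tao. Parallel stochastic asynchronous coordinate descent: tight bounds on the possible parallelism. arXiv:1811.05087.

[8] M. B. Cohen, C. Musco and J. Pachocki. Online row sampling. *APPROX/RANDOM*, 2016.

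[9] D. Coppersmith, P. Tetali and P. Winkler. Collisions among random walks on a graph. *SIAM J. Discrete Math.* 6, 1993.

[10] D. Huang, J. Niles-Weed, J. A. Tropp and R. Ward. Matrix concentration for products. *Found. Comput. Math.* 22, 2022.

[11] D. Leventhal and A. S. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. *Math. Oper. Res.* 35, 2010.

[12] E. H. Lieb and W. E. Thirring. Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities. In *Studies in Mathematical Physics*, Princeton University Press, 1976.

[13] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. arXiv:1507.06970.

[14] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, Cambridge University Press, 1989.

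[15] T. Sun, R. Hannah and W. Yin. Asynchronous coordinate descent under more realistic assumptions. arXiv:1705.08494.
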